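\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{One nodal control suffices for most friction-dominated gas networks: local exact controllability and the exponential turnpike property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quasilinear isothermal Euler equations on a connected gas network with junctions, compressors and at least one node of prescribed pressure. The graph may have any number of cycles, and a single scalar control acts at one arbitrary node. We consider steady states with nonzero flow in every pipe, Mach numbers of order $\eps$ and pressure drops of order one. We exclude junctions without demand whose pipes split into two groups of equal total cross-section.

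For small $\eps$ we prove local exact controllability in $H^2$, for all pipe lengths in a given compact set outside a set of measure $O(\eps|\log\eps|)$. The control time may exceed twice the total length, divided by the sound speed, by any fixed amount. This threshold is sharp, and an example shows that the measure is sharp up to the logarithm. For the same networks we deduce a two-sided exponential turnpike property, for small initial and terminal states whose size does not depend on the time horizon.
\end{abstract}

\section{Introduction}

An optimal control problem has the turnpike property if, over a long horizon, its solutions stay near a steady state except close to the initial and the terminal time; see the survey \cite{TZ}. Results for the boundary control of linear hyperbolic systems are given in \cite{GH,Yang}. The proofs rest on the ability to steer the state at a bounded cost.

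For the quasilinear equations of gas transport, Gugat, Herty, Schuster and Zhou \cite{GHSZ} prove an exponential turnpike estimate in $H^2$. They treat two sufficiently short pipes joined by a compressor, with a control at each of the three nodes. The terminal state is free, and the admissible size of the data depends on the horizon. They point out that exact controllability is another route to their key estimate. A transport network, however, has long pipes, many cycles and few actuators. We ask what a single compressor can achieve there.

The existing theory suggests that it can achieve little. Exact controllability of quasilinear systems is known on trees when all leaves but one are controlled \cite{Li,GuLi}. With the usual coupling conditions, the undamped wave equation is not exactly controllable from the leaves if the graph has a cycle, or if it is a tree with two uncontrolled Dirichlet leaves; see \cite{DZ,AEL}. Work on cycles has therefore used controls that break the coupling conditions \cite{AEL,AE}, or has prescribed only the profile at a node \cite{ZLL}.

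Our main contribution is to show that pipe friction removes this obstruction. In the friction-dominated regime, under a mild condition on the junctions and for most pipe lengths, one control at any node steers the entire network between any two states near the steady state (Theorem \ref{thm:main}). The result holds for the full quasilinear equations, without loss of derivatives. The control time is asymptotically optimal, and the size of the exceptional set of lengths is optimal up to a logarithm (Theorem \ref{thm:sharp}). We know of no earlier exact controllability result for a quasilinear hyperbolic system on a network with cycles under the usual coupling conditions. The turnpike property follows (Theorem \ref{thm:tp}).

The mechanism is that each pipe damps sound at its own rate. A high-frequency solution of the adjoint system splits into one component per pipe. Each component reaches the control node along one dominant path, and the components can be told apart there by their growth rates. The argument compares amplitudes and never phases. This is essential in the quasilinear case. The travel times depend on the solution, so arithmetic conditions on the lengths are destroyed and the delay operators do not commute. In stability problems this effect can defeat linearization \cite{CN}.

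Several ideas have predecessors. Frequency criteria for linear systems with constant delays are developed in \cite{CMS,CFMS}, and the two-delay case in \cite{CMS} already shows that a mismatch of amplitudes can give exact controllability. The splitting of the spectrum of a graph by unequal damping is studied in \cite{FL}. Our path estimate is a discrete analogue of Agmon's estimates. The compactness of the interior coupling goes back to \cite{NRL}, and we remove it by the compactness--uniqueness method of \cite{BLR}. Turnpike estimates are derived from controllability in \cite{EGPZ}, and from a cheap control property in \cite{GHSZ}.

Section \ref{sec:2} describes the network and the optimal control problem. Section \ref{sec:3} proves exact controllability, and Section \ref{sec:4} the turnpike property. Section \ref{sec:5} shows that the control time and the exceptional set cannot be essentially reduced. Section \ref{sec:6} concludes.

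\section{The control problem for the gas network}\label{sec:2}

\subsection{The model for the pipes}

Let $(V,E)$ be a finite connected graph with $N$ edges. Parallel edges are allowed, and each edge joins two different nodes. The edge $e$ is a pipe with length $L_e$ and cross-section $A_e$. We map it to $[0,1]$, oriented along the flow, and choose the unit of time so that the sound speed is one. The density $\rho$ and the mass flux $q$ satisfy
\begin{equation}\label{euler}
L_e\rho_t+q_x=0,\qquad L_eq_t+\Big(\frac{q^2}{\rho}+\rho\Big)_x=-\Theta_e\frac{q|q|}{\rho}.
\end{equation}
Here $\Theta_e$ is the friction factor times $L_e$, divided by twice the diameter. We consider flows whose Mach number $v=q/\rho$ lies in $(0,1)$. The Riemann invariants $R_\pm=\log\rho\pm v$ then satisfy
\begin{equation}\label{riemann}
\frac{L_e}{1\pm v}\,\partial_tR_\pm\pm\partial_xR_\pm=\mp\Theta_e\frac{v^2}{1\pm v}.
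\end{equation}

\subsection{Node conditions}

We denote the ends of pipes by $\alpha$, and write $\alpha\in\nu$ if $\alpha$ lies at the node $\nu$. The other end of the same pipe is $\alpha'$. We put $n_\alpha=1$ at $x=1$ and $n_\alpha=-1$ at $x=0$. Each node carries a datum $u_\nu$ and is of one of three types.
\begin{itemize}
\item A \emph{pressure node} has degree one, and $\rho_\alpha=u_\nu$.
\item At a \emph{junction}, of any degree, the densities $\rho_\alpha$ agree and $\sum_{\alpha\in\nu}n_\alpha A_\alpha q_\alpha=u_\nu$ is the demand.
\item A \emph{compressor} has one incoming pipe $e$ and one outgoing pipe $f$. With a fixed $\kappa>0$, its power $u_\nu$ satisfies, as in \cite{GHSZ},
\[
A_eq_e=A_fq_f,\qquad A_eq_e\big[(\rho_f/\rho_e)^\kappa-1\big]=u_\nu .
\]
\end{itemize}
There is at least one pressure node. One node $o$, of any type, is the control node, and its datum is $\bar u_o+u(t)$. All other data are constants $\bar u_\nu$.

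\subsection{Steady states}\label{sec:steady}

For each pipe we fix $A_e>0$, a flow $Q_e>0$ and end densities $\rho_e^0>\rho_e^1>0$. We require that the end densities agree at each junction, and that $Q_e=Q_f$ and $\rho_f^0>\rho_e^1$ at each compressor. Put $D_\nu=\sum_{\alpha\in\nu}n_\alpha Q_\alpha$. We assume throughout:
\begin{itemize}
\item[(A)] At a junction with $D_\nu=0$, the pipes cannot be split into two groups of equal total cross-section.
\end{itemize}
For instance, a junction of three equal pipes is allowed.

For small $\eps>0$ we prescribe the flux $\bar q_e=\eps Q_e/A_e$. A steady Mach number solves $\bar v'=\Theta_e\bar v^3/(1-\bar v^2)$. With $v_e^i=\bar q_e/\rho_e^i$ we therefore set
\[
\Theta_e=\int_{v_e^0}^{v_e^1}\frac{1-v^2}{v^3}\,dv .
\]
This gives a smooth steady state with the prescribed end densities, and it determines the data $\bar u_\nu$. The Mach numbers are of order $\eps$, and $\Theta_e$ is of order $\eps^{-2}$. This is the low-Mach, high-friction scaling of pipeline flow; compare \cite{BGH}.

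We vary $L=(L_e)$ in a compact set $\mathcal K\subset(0,\infty)^E$ with the $\Theta_e$ held fixed, so the steady state does not depend on $L$. A common factor in all lengths only rescales time. Hence $\eps\to0$ may also be read as the limit of long pipes with bounded friction factors. Define
\[
\mu_e=\frac{A_e(\rho_e^0-\rho_e^1)}{Q_e},\qquad \gamma_e=\frac{\mu_e}{L_e},\qquad T_*=2\sum_{e\in E}L_e .
\]
We will see that a sound wave loses a factor of order $e^{-\mu_e/\eps}$ in the pipe $e$. For the first pipe in the numerical example of \cite{GHSZ}, $\mu_e/\eps$ is about $9$.

We write $X\preceq Y$ if $X\le\eps^{-k}Y$ for all small $\eps$, where $k$ depends only on the fixed data and on $\mathcal K$. We write $X\asymp Y$ if $X\preceq Y\preceq X$. Constants denoted by $C'$ may depend on $\eps$, $L$ and the time interval.

\subsection{Nonstationary system}

Let $r=(R_+-\bar R_+,R_--\bar R_-)$ and $\Sigma=\diag(1,-1)$. Then \eqref{riemann} reads
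\begin{equation}\label{nl}
M(x,r)\,r_t+\Sigma r_x=F(x,r),\qquad M=\diag\Big(\frac{L_e}{1+v},\frac{L_e}{1-v}\Big),
\end{equation}
with $F(x,0)=0$. We put $\bar M=M(x,0)$ and
\[
B=F_r(x,0)=\begin{pmatrix}-k_+&k_+\\ k_-&-k_-\end{pmatrix},\qquad k_\pm=\Theta_e\frac{\bar v(2\pm\bar v)}{2(1\pm\bar v)^2}.
\]
Let $a_\alpha$ be the trace of the component that arrives at the node, and $b_\alpha$ that of the component that leaves it. Thus $(b,a)=(r_+,r_-)$ at $x=0$ and $(b,a)=(r_-,r_+)$ at $x=1$.

\begin{lemma}\label{lem:node}
For small $\eps$, the node conditions near the steady state have the form $b=\Phi(a,u)$ with $\Phi$ smooth. Their linearization $b=Sa+\beta^ou$ is given at the node $\nu$ by
\[
b_\alpha=d_\alpha a_\alpha+\beta_\alpha\Big(\sum_{\tilde\alpha\in\nu}c_{\tilde\alpha}a_{\tilde\alpha}+u\,\mathbf 1_{\nu=o}\Big).
\]
We have $|d_\alpha|\asymp|\beta_\alpha|\asymp1$. At pressure nodes $c_\alpha=0$, and elsewhere $|c_\alpha|\asymp1$. For every set $\mathcal J$ of ends at one node,
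\begin{equation}\label{minor}
\Delta_{\mathcal J}:=1+\sum_{\alpha\in\mathcal J}\frac{\beta_\alpha c_\alpha}{d_\alpha}\quad\text{satisfies}\quad|\Delta_{\mathcal J}|\asymp1 .
\end{equation}
In particular, $S$ is invertible and its diagonal entries are nonzero.
\end{lemma}

\begin{proof}
Let $\pi_\alpha=(a_\alpha+b_\alpha)/2$ and $m_\alpha$ be the first-order perturbations of $\log\rho$ and $Aq$. With $Y_\alpha=A_\alpha\bar\rho_\alpha$ and $Z_\alpha=Y_\alpha-\eps n_\alpha Q_\alpha$, we have $Z_\alpha\pi_\alpha=Y_\alpha a_\alpha-n_\alpha m_\alpha$.

At a pressure node, $d=-1$, $\beta=2/\bar\rho$ and $c=0$. At a junction, summation gives $d_\alpha=-1$, $\beta_\alpha=-2/\sum Z$ and $c_\alpha=-Y_\alpha$, so that
\[
\Delta_{\mathcal J}=\Big(\sum_{\alpha\notin\mathcal J}Y_\alpha-\sum_{\alpha\in\mathcal J}Y_\alpha-\eps D_\nu\Big)\Big/\sum Z .
\]
At a compressor, let $\Gamma=(\rho_f^0/\rho_e^1)^\kappa>1$. The perturbation of the power is $(\Gamma-1)m-\eps Q\kappa\Gamma\sum n_\alpha\pi_\alpha$. Hence
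\[
d_\alpha=\frac{Y_\alpha+\eps n_\alpha Q}{Z_\alpha},\quad
\beta_\alpha=\frac{-2n_\alpha}{Z_\alpha(\Gamma-1+\eps Q\kappa\Gamma\sum Z^{-1})},\quad
c_\alpha=\frac{\eps Q\kappa\Gamma n_\alpha Y_\alpha}{Z_\alpha},
\]
and $\Delta_{\mathcal J}\to1$ as $\eps\to0$. By (A), all quantities that are claimed to be $\asymp1$ are nonzero rational functions of $\eps$, which proves the bounds. The principal minors of the block of $S$ at a node are $\Delta_{\mathcal J}\prod_{\mathcal J}d_\alpha$. The implicit function theorem gives $\Phi$.
\end{proof}

A \emph{state} is a triple $z=(r,u,\dot u)\in H^2(0,1)^{2N}\times\R^2$ that satisfies the node conditions and their first time derivatives, where $r_t$ is computed from \eqref{nl}. An \emph{$H^2$-solution} on $[0,T]$ is a solution with $u\in H^2(0,T)$ and $r\in\bigcap_{k=0}^2C^k([0,T];H^{2-k})$. Its state is $z(t)=(r(\cdot,t),u(t),u'(t))$. As in \cite{GHSZ}, we use the standard semi-global existence theory; see \cite[Appendix B]{BC}, \cite{IL} and \cite{Li}.

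\begin{lemma}\label{lem:wp}
For each $T>0$ there are $\delta_T,C_T>0$ with the following property. Let $z_0$ be a state and $w\in L^2(0,T)$, with $\|z_0\|+\|w\|_{L^2}\le\delta_T$. Then there is an $H^2$-solution with $z(0)=z_0$ and $u''=w$. It is unique among $C^1$-solutions, and
\[
\sup_t\|z(t)\|+\|r\|_{C^1}+\|(a,b)\|_{H^2(0,T)}\le C_T(\|z_0\|+\|w\|_{L^2}).
\]
\end{lemma}

Equation \eqref{nl} also expresses $s=r_{tt}$ as a smooth function of $r\in H^2$ with values in $L^2$. We use $s$ as a coordinate.

\begin{lemma}\label{lem:chart}
The problem $\Sigma r_x=Br$, $b=Sa$ has only the zero solution. The map $z\mapsto(s,u,\dot u)$ is a bi-Lipschitz bijection from a neighborhood of $0$ in the set of states onto a neighborhood of $0$ in $L^2\times\R^2$.
\end{lemma}

\begin{proof}
A steady flow in a pipe satisfies
\[
\rho(0)^2-\rho(1)^2-2q^2\log\frac{\rho(0)}{\rho(1)}=2\Theta q^2 .
\]
So a solution of the linearized problem has constant $m$, and $m=c^0\pi(0)-c^1\pi(1)$ with $c^0,c^1>0$. A compressor with constant power obeys a law of the same form, and we regard it as an additional edge. The set of vertices where $\pi>0$ contains no pressure node, so its net outflow is zero. But every edge joining it to its complement carries a positive outflow. By connectedness the set is empty. The same holds for $\pi<0$, and thus $r=0$.

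Let $\mathcal A=\bar M^{-1}(B-\Sigma\partial_x)$ and $\mathcal Br=b-Sa$. We have shown that $(\mathcal A,\mathcal B):H^{k+1}\to H^k\times\R^{2N}$ is an isomorphism. Now map $(r,u,\dot u)\in H^2\times\R^2$ to $s$, the residuals of the two compatibility conditions, $u$ and $\dot u$. The derivative at $0$ is
\[
(\mathcal A^2r,\ \mathcal Br-\beta^ou,\ \mathcal B\mathcal Ar-\beta^o\dot u,\ u,\ \dot u),
\]
which is invertible. The inverse function theorem gives the claim.
\end{proof}

\subsection{The optimal control problem}

We use the objective function of \cite{GHSZ},
\[
J_{[t_1,t_2]}=\int_{t_1}^{t_2}\|r(\cdot,t)\|_{H^2}^2\,dt+\|u\|_{H^2(t_1,t_2)}^2=\int_{t_1}^{t_2}\big(\|z\|^2+|u''|^2\big)\,dt .
\]
Given states $z_0,z_1$, the problem $\mathcal P(T)$ is to minimize $J_{[0,T]}$ over all $H^2$-solutions with $z(0)=z_0$ and $z(T)=z_1$. With one control it is not clear that any such solution exists. This is the subject of the next section.

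\section{The exact controllability property}\label{sec:3}

\begin{definition}
The network is \emph{locally exactly controllable in time $T$} if there are $\delta,C'>0$ such that any two states $z_0,z_1$ of norm at most $\delta$ are joined by an $H^2$-solution on $[0,T]$ with
\[
\sup_t\|z(t)\|+\|u''\|_{L^2(0,T)}\le C'(\|z_0\|+\|z_1\|).
\]
\end{definition}

Let $\gap(L)$ be the minimum of $1$ and of all the numbers
\begin{equation}\label{gap}
\Big|\sum_{f\ne e}\iota_fL_f(\gamma_e-\gamma_f)\Big|,\qquad e\in E,\quad 0\neq\iota\in\{-1,0,1\}^{E\setminus\{e\}} .
\end{equation}
It vanishes only on finitely many hyperplanes.

\begin{theorem}\label{thm:main}
Fix the data of Section \ref{sec:steady}, satisfying {\rm(A)}, and a compact set $\mathcal K\subset(0,\infty)^E$. There are $C,\eps_0>0$, and for each $\eps<\eps_0$ a Lebesgue null set $\mathcal N_\eps$, such that the following holds. If $L\in\mathcal K\setminus\mathcal N_\eps$ and
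\begin{equation}\label{hyp}
\gap(L)\,\min\{1,\,T-T_*\}\ge C\eps|\log\eps|,
\end{equation}
then the network is locally exactly controllable in time $T$, for every choice of the control node.

In particular, for fixed $\tau>0$, it is locally exactly controllable in time $T_*+\tau$ for all $L\in\mathcal K$ outside a set of measure $O(\eps|\log\eps|)$.
\end{theorem}

The proof has three steps.
\begin{itemize}
\item[(1)] We observe the adjoint system up to a compact term, uniformly under time-dependent perturbations of the speeds.
\item[(2)] We show that for almost all lengths every eigenfunction is visible at $o$. This removes the compact term.
\item[(3)] We control $r_{tt}$ in $L^2$ by a fixed point argument.
\end{itemize}

\subsection{The adjoint system}

In each pipe let $M=\diag(M_+,M_-)$ now be any $C^1$ function on $[0,1]\times\R$ with
\begin{equation}\label{Mclose}
\|M-\bar M\|_{C^1}\le\eps .
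\end{equation}
We consider the linear system
\begin{equation}\label{lin}
(Ms)_t+\Sigma s_x=Bs+\mathsf f,\qquad b=Sa+\beta^ow+\mathsf h,
\end{equation}
where $a,b$ are the traces of $s$, and its adjoint
\begin{equation}\label{adj}
M\psi_t+\Sigma\psi_x+B^T\psi=0,\qquad \chi=S^T\phi .
\end{equation}
Here $(\phi,\chi)=(\psi_+,\psi_-)$ at $x=0$ and $(\phi,\chi)=(\psi_-,\psi_+)$ at $x=1$. At a node the condition reads
\begin{equation}\label{adjnode}
\chi_\alpha=d_\alpha\phi_\alpha+c_\alpha y_\nu,\qquad y_\nu=\sum_{\alpha\in\nu}\beta_\alpha\phi_\alpha .
\end{equation}
The observation is $y=y_o$.

Since $S$ is invertible, both systems are well posed in $L^2$ in both time directions, with traces in $L^2_{\rm loc}$. The usual energy estimates hold uniformly in $M$. Integration by parts gives
\begin{equation}\label{dual}
\Big[\int\psi\cdot Ms\,dx\Big]_0^T=\int_0^T\Big(yw+\phi\cdot\mathsf h+\int\psi\cdot\mathsf f\,dx\Big)dt .
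\end{equation}

The characteristic that enters the pipe $e$ at the end $\alpha$ at time $t$ leaves it at a time $\T_\alpha(t)$. Uniformly in $t$, we have $\T_\alpha(t)=t+L_e+O(\eps)$ and $\T_\alpha'=1+O(\eps)$. Integration along this characteristic yields
\begin{equation}\label{P}
(P\phi)_\alpha:=\phi_\alpha-g_\alpha\,\chi_{\alpha'}\circ\T_\alpha=I_\alpha,
\end{equation}
where $\chi$ always stands for $S^T\phi$. For the end at $x=0$, with characteristic $x\mapsto\theta(x,t)$,
\[
g_\alpha=e^{-\int_0^1k_+},\qquad I_\alpha(t)=\int_0^1e^{-\int_0^xk_+}\,k_-(x)\,\psi_-(x,\theta(x,t))\,dx .
\]
The end at $x=1$ is symmetric. The gains $g_\alpha$ do not depend on $M$, and
\begin{equation}\label{gain}
-\log g_\alpha=\int_{v_e^0}^{v_e^1}\frac{(2\pm v)(1\mp v)}{2v^2(1\pm v)}\,dv=\frac{\mu_e}{\eps}+O(1).
\end{equation}

\begin{lemma}\label{lem:compact}
Solutions of \eqref{adj} satisfy $\|I\|_{H^1(0,T)}\le C'\|\psi(\cdot,0)\|_{L^2}$, uniformly in $M$.
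\end{lemma}

\begin{proof}
By density we may assume $\psi\in H^1$. By \eqref{adj},
\[
\frac{d}{dx}\psi_-(x,\theta(x,t))=(M_++M_-)\,\partial_t\psi_-+(B^T\psi)_- .
\]
Differentiate $I_\alpha$ in $t$, eliminate $\partial_t\psi_-$ by this identity, and integrate by parts in $x$. The coefficients remain bounded, because $\partial_x\theta_t=(\partial_tM_+)\theta_t$. We obtain
\[
|I_\alpha(t)|+|I_\alpha'(t)|\le C'\Big(|\phi(t)|+|\phi(\T_\alpha(t))|+\int_0^1|\psi(x,\theta(x,t))|\,dx\Big).
\]
The energy estimate completes the proof.
\end{proof}

\subsection{Observability up to a compact term}

In this subsection we assume \eqref{hyp} and, without loss of generality, $T\le T_*+1$. Put
\[
\varsigma=\frac{T-T_*}{2N},\qquad \vartheta=k_1\eps|\log\eps| .
\]
The constant $k_1$ is chosen large in terms of the exponents in Lemma \ref{lem:node} and of $\mathcal K$. The constant $C$ in \eqref{hyp} is chosen after it. We number the pipes so that $\gamma_1<\dots<\gamma_N$. Consecutive values differ by more than $2\vartheta$.

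For $0\le j\le N$ we introduce the \emph{$j$-th variables}
\[
(\xi_\alpha,\eta_\alpha)=
\begin{cases}(\chi_\alpha,\phi_\alpha)&\text{at the ends of the pipes } f\le j,\\
(\phi_\alpha,\chi_\alpha)&\text{at the ends of the pipes } f>j.\end{cases}
\]
Let $\mathcal J$ be the set of ends of the first kind at $\nu$. Then \eqref{adjnode} is equivalent to
\begin{equation}\label{pivot}
y_\nu=\sum_{\alpha\in\nu}\tilde\beta_\alpha\xi_\alpha,\qquad \eta_\alpha=\tilde d_\alpha\xi_\alpha+\tilde c_\alpha y_\nu .
\end{equation}
Here $(\tilde d,\tilde\beta,\tilde c)=(d,\beta/\Delta_{\mathcal J},c)$ outside $\mathcal J$, and $(\tilde d,\tilde\beta,\tilde c)=(1,\beta/\Delta_{\mathcal J},-c)/d$ on $\mathcal J$. These coefficients have modulus $\asymp1$, except for $\tilde c$ at pressure nodes. So do the reflection coefficients
\begin{equation}\label{refl}
\tilde d_\alpha+\tilde c_\alpha\tilde\beta_\alpha=d_\alpha\Delta_{\mathcal J\cup\{\alpha\}}/\Delta_{\mathcal J},\qquad\alpha\notin\mathcal J .
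\end{equation}
The equation $P\phi=h$ becomes
\begin{equation}\label{pipe}
\xi_\alpha=U_\alpha\eta_{\alpha'}+\tilde h_\alpha .
\end{equation}
On the pipes $f>j$ we have $U_\alpha\eta=g_\alpha\,\eta\circ\T_\alpha$ and $\tilde h_\alpha=h_\alpha$. On the pipes $f\le j$ we have $U_\alpha\eta=g_{\alpha'}^{-1}\,\eta\circ\T_{\alpha'}^{-1}$ and $\tilde h_\alpha=-U_\alpha h_{\alpha'}$.

\begin{lemma}\label{lem:green}
Let $h\in L^2(\R)^{2N}$ have compact support, and let $0\le j\le N$. Then $P\phi=h$ has a solution $G_jh$ such that $e^{-\gamma t/\eps}G_jh\in L^2(\R)$ both for $\gamma=\gamma_j+\vartheta$ (if $j\ge1$) and for $\gamma=\gamma_{j+1}-\vartheta$ (if $j<N$).
\end{lemma}

\begin{proof}
For either value of $\gamma$, use the norm $\|e^{-\gamma t/\eps}\,\cdot\,\|_{L^2}$. By \eqref{gain}, the norm of $U_\alpha$ on the pipe $f$ is $O(e^{-L_f|\gamma-\gamma_f|/\eps})=O(\eps^{k_1L_f})$. So \eqref{pivot} and \eqref{pipe} give an equation $\xi=K\xi+\tilde h$ with $\|K\|\le1/2$, if $k_1$ is large. The series $\sum_nK^n\tilde h$ does not depend on $\gamma$, and it defines $G_jh$.
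\end{proof}

The next lemma is the core of the proof. It says that a solution with the growth rate of the pipe $e$ is observed in the round-trip time of that pipe, however far $e$ is from $o$.

\begin{lemma}\label{lem:band}
Let $e$ be a pipe, let $\Lambda\subset[0,T]$ be an interval of length $2L_e+\varsigma$, and put
\[
W(t)=\exp\big(-(\gamma_et+\vartheta\dist(t,\Lambda))/\eps\big).
\]
If $P\phi=0$ and $W\phi\in L^2(\R)$, then
\[
\|Wy\|_{L^2(\R)}\preceq\|Wy\|_{L^2(\Lambda)},\qquad\|W\phi\|_{L^2(\R)}\le C'\|Wy\|_{L^2(\R)} .
\]
\end{lemma}

\begin{proof}
We use the $(e-1)$-th variables and write $\|h\|=\|Wh\|_{L^2(\R)}$. Give the pipe $f$ the weight $l_f=L_f|\gamma_e-\gamma_f|$. By \eqref{gain}, at both ends of $f$,
\begin{equation}\label{Unorm}
\|U_\alpha h\|\asymp e^{-l_f/\eps}\|h\| .
\end{equation}
By \eqref{gap}, the total weights of two different subsets of $E\setminus\{e\}$ differ by at least $\gap(L)$. Let $l(\nu)$ be the least weight of a path from an endpoint of $e$ to $\nu$. Put $X_\nu=\max_{\alpha\in\nu}\|\xi_\alpha\|$ and $X=\max_\nu X_\nu$.

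\textbf{Step 1: decay away from $e$.} Let $\alpha\in\nu$ be an end of $f\ne e$, and let $\nu'$ be the other node of $f$. By \eqref{pivot}, \eqref{pipe} and \eqref{hyp},
\begin{equation}\label{onestep}
\|\xi_\alpha\|\preceq e^{-l_f/\eps}X_{\nu'},\qquad\|\xi_\alpha\|\le\tfrac12X_{\nu'} .
\end{equation}
Hence $X$ is attained at an end of $e$. Start at a node with $X_\nu>0$, and repeatedly cross the pipe at which the maximum $X_\nu$ is attained, until this pipe is $e$. Each crossing at least doubles $X_\nu$, so no node is repeated. Multiplying the first inequalities in \eqref{onestep} gives
\begin{equation}\label{agmon}
X_\nu\preceq e^{-l(\nu)/\eps}X .
\end{equation}

\textbf{Step 2: the dominant path.} Call a function \emph{negligible at $\nu$} if its norm is $\preceq e^{-(l(\nu)+\gap(L))/\eps}X$. We write $\approx$ for equality up to such a function. Let $\nu_0,\dots,\nu_n=o$ be a path of least weight from an endpoint $\nu_0$ of $e$, with pipes $e_1,\dots,e_n$. Put $e_0=e$, and let $\alpha_i$ be the end of $e_i$ at $\nu_i$.

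We claim that $\xi_\alpha$ is negligible at $\nu_i$ for every other end $\alpha\in\nu_i$. Let $f$ be the pipe of $\alpha$ and $\nu'$ its other node. Then $f\notin\{e_0,\dots,e_i\}$. By \eqref{onestep} and \eqref{agmon} it suffices to show
\[
l_f+l(\nu')\ge l(\nu_i)+\gap(L).
\]
Take a path of least weight to $\nu'$. If it contains $f$, then $l(\nu')=l(\nu_i)+l_f$, and the inequality holds. Otherwise, adding $f$ gives a set of pipes that has weight at least $l(\nu_i)$ and differs from $\{e_1,\dots,e_i\}$. The inequality holds again.

It follows from \eqref{pivot} that $y_{\nu_i}\approx\tilde\beta_{\alpha_i}\xi_{\alpha_i}$. For $i<n$ the node $\nu_i$ has degree at least two, and $\eta_{\alpha_{i+1}'}\approx\tilde c_{\alpha_{i+1}'}y_{\nu_i}$ with a coefficient of modulus $\asymp1$. Finally, $\xi_{\alpha_{i+1}}=U_{\alpha_{i+1}}\eta_{\alpha_{i+1}'}$, and $U_{\alpha_{i+1}}$ maps functions negligible at $\nu_i$ to functions negligible at $\nu_{i+1}$. By induction,
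\begin{equation}\label{transfer}
y\approx c\,\xi_{\alpha_0}\circ\mathcal S,\qquad\text{where}\quad\|c\,h\circ\mathcal S\|\asymp e^{-l(o)/\eps}\|h\|\ \text{ for all }h .
\end{equation}
Here $c$ is a constant, and $\mathcal S$ is a composition of $n$ of the maps $\T_\alpha^{\pm1}$.

\textbf{Step 3: a scalar recurrence.} At both nodes of $e$, the functions $\xi_\alpha$ of all other pipes are negligible, by \eqref{onestep}. So at both ends of $e$ we have $\eta_\alpha\approx(\tilde d_\alpha+\tilde c_\alpha\tilde\beta_\alpha)\xi_\alpha$. With \eqref{pipe} and \eqref{refl} this gives $X\asymp\|\xi_{\alpha_0}\|$ and
\[
\xi_{\alpha_0}\approx\varrho\,\xi_{\alpha_0}\circ\T_{\alpha_0'}\circ\T_{\alpha_0},\qquad \eps^{k_0}\le|\varrho|\,e^{2\mu_e/\eps}\le\eps^{-k_0},
\]
where $k_0$ does not depend on $k_1$. By \eqref{transfer} and \eqref{hyp} we have $\|y\|\asymp e^{-l(o)/\eps}X$, which proves the second assertion. Moreover,
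\begin{equation}\label{rec}
y=\varrho\,y\circ\T+\tilde y,\qquad\|\tilde y\|\preceq e^{-\gap(L)/\eps}\|y\| .
\end{equation}
The map $\T=\mathcal S^{-1}\circ\T_{\alpha_0'}\circ\T_{\alpha_0}\circ\mathcal S$ satisfies $\T(t)=t+2L_e+O(\eps)$ and $\T'=1+O(\eps)$.

\textbf{Step 4: localization.} Write $\Lambda=[t_1,t_2]$. By \eqref{hyp} we have $\T(t_1)\le t_2$. Let $t<t_1$. If $\T(t)<t_1$, then
\[
|\varrho|\,W(t)/W(\T(t))=O(\eps^{k_1L_e-k_0}),
\]
which is at most $1/4$ for large $k_1$. Otherwise $\T(t)\in\Lambda$, and this quotient is $\preceq1$. So \eqref{rec} gives
\[
\|\mathbf 1_{t<t_1}y\|\le\tfrac12\|\mathbf 1_{t<t_1}y\|+\eps^{-k}\|\mathbf 1_\Lambda y\|+\|\tilde y\| .
\]
For $t>t_2$ we argue in the same way with $y=\varrho^{-1}(y-\tilde y)\circ\T^{-1}$. Thus $\|y\|\preceq\|\mathbf 1_\Lambda y\|+\|\tilde y\|$, and the last term is absorbed by \eqref{rec} and \eqref{hyp}.
\end{proof}

\begin{lemma}\label{lem:weak}
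Under \eqref{hyp}, and uniformly in $M$, solutions of \eqref{adj} satisfy
\[
\|\psi(\cdot,0)\|_{L^2}\le C'\big(\|y\|_{L^2(0,T)}+\|I\|_{L^2(0,T)}\big).
\]
\end{lemma}

\begin{proof}
\textbf{Decomposition.} We have $P(\mathbf 1_{t>0}\phi)=\mathbf 1_{t>0}I+h$, where $h_\alpha$ is supported in $\{t\le0\le\T_\alpha(t)\}$. Put
\[
\phi^e=G_eh-G_{e-1}h,\qquad e=1,\dots,N,
\]
and let $y^e$ be the corresponding observation. Then $P\phi^e=0$. By Lemma \ref{lem:green}, $\phi^e$ satisfies the hypothesis of Lemma \ref{lem:band}.

The series for $G_0h$ only shifts supports to the left, so $G_0h$ vanishes for $t>0$. Likewise $G_Nh$ vanishes for $t<0$. Hence $\mathbf 1_{t>0}\phi-G_Nh$ vanishes for $t<0$, equals $\phi-\sum_e\phi^e$ for $t>0$, and is mapped by $P$ to $\mathbf 1_{t>0}I$. Since $S$ is invertible, \eqref{P} can be solved forward in time, step by step. This gives
\begin{equation}\label{decomp}
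\Big\|\phi-\sum_e\phi^e\Big\|_{L^2(0,T)}\le C'\|I\|_{L^2(0,T)} .
\end{equation}

\textbf{Separation of the components.} Place intervals $\Lambda_1,\dots,\Lambda_N$ of lengths $2L_e+\varsigma$ in $[0,T]$, in this order and at distance $\varsigma$ from one another. Let $\varphi$ be a convex, piecewise affine function with slope $\gamma_e$ on $\Lambda_e$ and slope $(\gamma_e+\gamma_{e+1})/2$ between $\Lambda_e$ and $\Lambda_{e+1}$. Let $\varphi_e$ be the affine function that equals $\varphi$ on $\Lambda_e$. For $f\ne e$ we have $\varphi-\varphi_e\ge c\,\varsigma\gap(L)$ on $\Lambda_f$, where $c>0$ depends only on $\mathcal K$.

Put $\mathcal Y_e=\|e^{-\varphi/\eps}y^e\|_{L^2(\Lambda_e)}$. The weight $W$ of Lemma \ref{lem:band} is $\asymp e^{-\gamma_et/\eps}$ on $[0,T]$. So that lemma gives $\|e^{-\varphi_e/\eps}y^e\|_{L^2(0,T)}\preceq\mathcal Y_e$, and therefore
\[
\|e^{-\varphi/\eps}y^e\|_{L^2(\Lambda_f)}\preceq e^{-c\varsigma\gap(L)/\eps}\,\mathcal Y_e,\qquad f\ne e .
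\]
By \eqref{hyp}, the left side is at most $\mathcal Y_e/(2N)$. On the interval $\Lambda_f$ for which $\mathcal Y_f$ is largest, the triangle inequality now yields
\[
\max_e\mathcal Y_e\le2\Big\|e^{-\varphi/\eps}\sum_ey^e\Big\|_{L^2(0,T)} .
\]
Together with Lemma \ref{lem:band} and \eqref{decomp}, this bounds $\|\phi\|_{L^2(0,T)}$ by the right side of the assertion.

Finally, $T$ exceeds the round-trip time of each pipe, and $\phi$ determines both traces at $x=0$. The energy estimate with $x$ as the evolution variable therefore gives $\|\psi(\cdot,0)\|_{L^2}\le C'\|\phi\|_{L^2(0,T)}$.
\end{proof}

\subsection{Eigenfunctions and exact observability}

\begin{lemma}\label{lem:eig}
Fix a small $\eps$. For almost every $L$, the system \eqref{adj} with $M=\bar M$ has no solution $e^{\lambda t}\Psi(x)\ne0$, $\lambda\in\C$, with $y=0$. For $\lambda=0$ it has no nonzero solution of this form at all.
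\end{lemma}

\begin{proof}
The last statement is dual to Lemma \ref{lem:chart}. Let $\mathcal Z$ be the set of $\zeta\in\C^E$ for which
\begin{equation}\label{ode}
\Sigma\Psi'+(\zeta_e\bar M/L_e+B^T)\Psi=0\ \text{ on each pipe},\qquad\chi=S^T\phi,\qquad y=0
\end{equation}
has a nonzero solution. This set does not depend on $L$. It is analytic, since it is the set where a matrix with entire entries loses rank. We must show that $\lambda L\notin\mathcal Z$ for almost all $L$ and all $\lambda\ne0$.

\textbf{Step 1: one pipe.} For bounded $\operatorname{Re}\zeta_e$, Gronwall's lemma shows that the traces at the two ends of $e$ have comparable norms. For $\operatorname{Re}\zeta_e\to-\infty$ we have
\begin{align*}
(|\Psi_+|^2-|\Psi_-|^2)'&\ge c\,|\!\operatorname{Re}\zeta_e|\,|\Psi|^2,\\
\big((1-x)|\Psi_+|^2-x|\Psi_-|^2\big)'&\ge-C'|\Psi|^2 .
\end{align*}
Integration gives $|\phi|^2\le C'|\chi|^2/|\!\operatorname{Re}\zeta_e|$ for the traces on this pipe. For $\operatorname{Re}\zeta_e\to+\infty$ the same holds with $\phi$ and $\chi$ exchanged.

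\textbf{Step 2: lines that miss $\mathcal Z$.} Fix a pipe $e$ and a simple path that starts at $o$ and has $e$ as its last pipe. We claim that for large $n$ there is no $\zeta\in\mathcal Z$ with
\begin{equation}\label{region}
|\zeta_f|<1\ \text{ for } f\neq e\text{ on the path},\qquad\operatorname{Re}\zeta_f<-n\ \text{ for } f\text{ off the path}.
\end{equation}
Note that $\zeta_e$ is unrestricted. Otherwise take solutions with $|\phi|=1$ for $n\to\infty$, and pass to a limit of the traces. By Step 1, the limit has $\phi=0$ at all ends off the path.

At $o$, the condition $y=0$ and \eqref{adjnode} force $\phi=\chi=0$ at the first end of the path. If the first pipe is not $e$, then by Step 1 both traces also vanish at its second end. There $c_\alpha\ne0$, so \eqref{adjnode} gives $y_\nu=0$. Hence $\phi=\chi=0$ at the next end of the path. Continuing in this way, all traces on the path vanish, except possibly at the far end $\alpha$ of $e$.

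Along a subsequence, $\operatorname{Re}\zeta_e$ is bounded or tends to $\pm\infty$. In each case Step 1 gives $\phi_\alpha\chi_\alpha=0$. But $\chi_\alpha=S_{\alpha\alpha}\phi_\alpha$ and $S_{\alpha\alpha}\ne0$. So $\phi=0$, a contradiction.

\textbf{Step 3: $\mathcal Z$ has codimension at least two.} By Step 2, $\mathcal Z\neq\C^E$. Suppose that it has a component $\mathcal H$ of codimension one. Then $\Omega=\C^E\setminus\mathcal H$ is a connected domain of holomorphy. Let $\delta_e(\zeta)$ be the radius of the largest disc in $\Omega$ with center $\zeta$ parallel to the $\zeta_e$-axis. By Hartogs' theorem, $-\log\delta_e$ is plurisubharmonic on $\Omega$ or identically $-\infty$; see \cite[Chapter II]{Range}. It equals $-\infty$ on the open set \eqref{region}, and hence everywhere. So $\Omega$ is invariant under translation in every coordinate direction. This means $\Omega=\C^E$, a contradiction.

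\textbf{Step 4.} The set $\mathcal Z$ is a countable union of complex manifolds of dimension at most $N-2$. By the rank theorem and induction on the dimension, the set $\{t\zeta:t\in\C,\ \zeta\in\mathcal Z\}$ is covered by countably many local complex hypersurfaces. Each of these meets $\R^E$ in a null set.
\end{proof}

Let $\mathcal N_\eps$ be the union of these null sets over all choices of $o$. We double the constant in \eqref{hyp}, so that Lemma \ref{lem:weak} also holds for some time $T'<T$.

\begin{lemma}\label{lem:obs}
Under the hypotheses of Theorem \ref{thm:main} there are $\delta_0,C'>0$ with the following property. If $\|M-\bar M\|_{C^1}\le\delta_0$, then all solutions of \eqref{adj} and all $c_0,c_1\in\R$ satisfy
\[
\|\psi(\cdot,T)\|_{L^2}+|c_0|+|c_1|\le C'\|y+c_0+c_1t\|_{L^2(0,T)} .
\]
\end{lemma}

\begin{proof}
First let $M=\bar M$. For $\tau\in[T',T]$, let $\mathcal V_\tau$ be the space of complex initial data whose observation is affine on $(0,\tau)$. By Lemmas \ref{lem:compact} and \ref{lem:weak} it has finite dimension. These spaces decrease with $\tau$, so $\mathcal V_{\tau_1}=\mathcal V_{\tau_2}$ for some $\tau_1<\tau_2$. This space is then invariant under the forward evolution. If it is not zero, it contains an eigenfunction whose observation $e^{\lambda t}y(0)$ is affine. So $\lambda=0$ or $y=0$, and both are excluded by Lemma \ref{lem:eig}. Thus $\mathcal V_T=0$.

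If the lemma fails, there are $M_n\to\bar M$ in $C^1$, solutions $\psi_n$ and affine functions $\ell_n$ for which the left side is $1$ and $y_n+\ell_n\to0$. Along a subsequence, $\ell_n$ converges, and $\psi_n$ and its traces converge weakly on bounded time intervals. The limit solves \eqref{adj} for $\bar M$ and has an affine observation, so it is zero. Hence $\ell_n\to0$ and $y_n\to0$. By \eqref{P} we have $I_n\rightharpoonup0$, and so $I_n\to0$ in $L^2(0,T)$ by Lemma \ref{lem:compact}. Now Lemma \ref{lem:weak} gives $\psi_n\to0$, a contradiction.
\end{proof}

\subsection{The quasilinear system}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(s_i,u_i,\dot u_i)$ be the coordinates of $z_i$ from Lemma \ref{lem:chart}, and put $\delta=\|z_0\|+\|z_1\|$. Let $\mathcal U$ be the closed ball of radius $C_*\delta$ in $L^2(0,T)$. It is convex, and compact and metrizable in the weak topology. We choose $C_*$ first, and then $\delta$ small.

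For $w\in\mathcal U$, let $r$ be the solution from Lemma \ref{lem:wp} with $z(0)=z_0$ and $u''=w$. Put $M_w=M(x,r(x,t))$. We extend $M_w-\bar M$ to $t\in\R$ by a fixed bounded extension operator on $C^1$, so that Lemma \ref{lem:obs} applies to $M_w$. Differentiating \eqref{nl} and the node conditions twice in time shows that $r_{tt}$ solves \eqref{lin} with the coefficient $M_w$, the control $w$ and the sources
\[
\mathsf f_w=\partial_t^2\big(F(x,r)-Br\big)-\partial_t\big((\partial_tM_w)\,r_t\big),\qquad
\mathsf h_w=\partial_t^2\big(\Phi(a,u)-Sa-\beta^ou\big).
\]
These are affine in $r_{tt}$, its traces and $w$, with coefficients that are smooth in $(r,r_t,u,u')$. They are at least quadratic in the solution, so
\begin{equation}\label{quad}
\|\mathsf f_w\|_{L^2}+\|\mathsf h_w\|_{L^2}\le C'(1+C_*)^2\delta^2 .
\end{equation}

Let $\Xi(w)$ be the set of all $\tilde w\in\mathcal U$ with two properties. First, $\tilde w$ steers \eqref{lin}, with $M_w$, $\mathsf f_w$ and $\mathsf h_w$, from $s_0$ to $s_1$. Second,
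\[
\int_0^T\tilde w\,dt=\dot u_1-\dot u_0,\qquad\int_0^T(T-t)\,\tilde w\,dt=u_1-u_0-T\dot u_0 .
\]
This set is convex. Consider the linear map that sends $\tilde w$ to the terminal state for zero data and to the two moments. By \eqref{dual} and Lemma \ref{lem:obs}, its adjoint is bounded below, uniformly in $w$. So both properties can be met with $\|\tilde w\|\le C'(\delta+(1+C_*)^2\delta^2)$. Thus $\Xi(w)\neq\emptyset$ if $C_*=2C'$ and $\delta$ is small.

Next, $\Xi$ has a weakly closed graph. Let $w_n\rightharpoonup w$ and $\tilde w_n\rightharpoonup\tilde w$, with $\tilde w_n\in\Xi(w_n)$. The first derivatives of $r_n$ are bounded in $L^\infty(0,T;H^1)\cap W^{1,\infty}(0,T;L^2)$. So $(r_n)$ is relatively compact in $C^1$, and by uniqueness it converges in $C^1$ to the solution for $w$. The second time derivatives and their traces converge weakly. Hence $M_{w_n}\to M_w$ in $C^1$, and the sources converge weakly. Passing to the limit in the weak form of \eqref{lin} gives $\tilde w\in\Xi(w)$.

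By the Kakutani--Fan--Glicksberg theorem \cite{Gl}, there is $w\in\Xi(w)$. For this $w$ the solution of \eqref{lin} is $r_{tt}$, by uniqueness. So $z(T)$ has the coordinates $(s_1,u_1,\dot u_1)$, and $z(T)=z_1$ by Lemma \ref{lem:chart}. Lemma \ref{lem:wp} gives the required bound.

It remains to estimate the measure. If $\iota_f\neq0$, the sum in \eqref{gap} is affine in $L_f$ with slope $\pm\gamma_e$. Hence $\{L\in\mathcal K:\gap(L)<h\}$ has measure $O(h)$.
\end{proof}

\section{Exponential turnpike property}\label{sec:4}

\begin{theorem}\label{thm:tp}
Assume that the network is locally exactly controllable in time $T_0$, for instance by Theorem \ref{thm:main}. There are $\delta,K,\omega>0$, independent of $T$, with the following property. If $T\ge2T_0$ and $\|z_0\|,\|z_1\|\le\delta$, then $\mathcal P(T)$ has a solution, and every solution satisfies
\begin{equation}\label{tp}
\|z(t)\|^2\le K\big(e^{-\omega t}+e^{-\omega(T-t)}\big)\big(\|z_0\|^2+\|z_1\|^2\big),\qquad0\le t\le T .
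\end{equation}
\end{theorem}

No stability of the steady state is assumed. We first show that a small cost keeps the state small.

\begin{lemma}\label{lem:growth}
There is $C_M$, independent of $T$, such that every $H^2$-solution for which $\|z(0)\|^2+J_{[0,T]}$ is below a fixed threshold satisfies
\[
\|z(t)\|^2\le C_M\big(\|z(0)\|^2+J_{[0,t]}\big)\quad(t\le1),\qquad\|z(t)\|^2\le C_MJ_{[t-1,t]}\quad(t\ge1).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:wp} on an interval of length at most one. For $t\le1$ start at $0$. For $t\ge1$ start at a time $t_1\in[t-1,t]$ with $\|z(t_1)\|^2\le J_{[t-1,t]}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tp}]
On any interval of length at least $2T_0$, we can join two small states $\tilde z_0,\tilde z_1$ by steering the first to $0$, waiting, and steering to the second. The state includes $u$ and $u'$, so the pieces form an $H^2$-solution. Its cost is at most $C_0(\|\tilde z_0\|^2+\|\tilde z_1\|^2)$, where $C_0$ does not depend on the interval. This is a two-sided form of the cheap control property.

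Take a minimizing sequence with costs at most $2C_0\delta^2$. By Lemma \ref{lem:growth}, its states are $O(\delta)$ uniformly in time. As in the proof of Theorem \ref{thm:main}, a subsequence converges in $C^1$, and its controls converge weakly in $H^2$. Lemma \ref{lem:wp}, applied on successive unit intervals, shows that the limit is an $H^2$-solution. It joins $z_0$ to $z_1$, and it is optimal by weak lower semicontinuity.

Now take any optimal solution, and put $G(t)=J_{[t,T-t]}$. All its states are small. For $t\le T/2-T_0$ we can therefore replace it on $[t,T-t]$ by the solution constructed above. Optimality gives
\[
G(t)\le C_0\big(\|z(t)\|^2+\|z(T-t)\|^2\big)\le-C_0G'(t)
\]
for almost every such $t$. Put $\omega=1/C_0$. Since $G$ is nonincreasing,
\[
G(t)\le C_0e^{\omega(T_0-t)}\big(\|z_0\|^2+\|z_1\|^2\big),\qquad0\le t\le T/2 .
\]
If $t'=\min\{t,T-t\}\ge1$, then Lemma \ref{lem:growth} gives $\|z(t)\|^2\le C_MG(t'-1)$. If $t'<1$, we use the uniform bound from the same lemma. This proves \eqref{tp}.
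\end{proof}

\section{Sharpness}\label{sec:5}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[\rm(i)] Assume {\rm(A)} and let $\eps$ be small. For every $L$, the network is not locally exactly controllable in any time $T\le T_*$.
\item[\rm(ii)] There are a network with three pipes that satisfies {\rm(A)} and a constant $c>0$ with the following property. For all small $\eps$ outside a countable set, there is a set of lengths $L\in[1,2]^3$ of measure at least $c\eps$ for which the network is not locally exactly controllable in any time.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the network is locally exactly controllable in time $T$, and let $s_1\in L^2$. Steer $0$ to the state with coordinates $(\delta s_1,0,0)$, divide $r_{tt}$ and $u''$ by $\delta$, and let $\delta\to0$. By \eqref{quad}, the weak limit solves \eqref{lin} with $M=\bar M$ and without sources. So this linear system can be steered from $0$ to any $s_1$, with $\|w\|\le C'\|s_1\|$. We show that this is impossible.

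\textbf{Proof of (i).} Let $T^\pm=\sum_e\int_0^1\bar M_\pm\,dx$. Then $T^++T^->T_*$, and we can choose $T'$ with $T<T'<T^++T^-$. Apply a nonzero control on $(0,T'-T)$, and then steer the state back to $0$. This gives a control $w\ne0$ supported in $[0,T']$ whose trajectory has compact support in time. The Laplace transforms are entire and satisfy
\[
\Sigma\hat s_x=(B-\lambda\bar M)\hat s,\qquad\mathcal M(\lambda)\,\hat s(0,\lambda)=\beta^o\hat w(\lambda).
\]
Here $\mathcal M(\lambda)$ maps the values at $x=0$ of a solution of this differential equation to $b-Sa$. Its entries are entire functions of exponential type.

The matrix $(\mathcal M(\lambda),\beta^o)$ has rank $2N$ for all $\lambda$. Indeed, a left null vector would be the trace $\phi$ of an adjoint eigenfunction with $y=0$, which \eqref{dual} and controllability exclude. By Cramer's rule, $H=\hat w/\det\mathcal M$ is therefore entire. As an entire quotient of functions of exponential type, it has exponential type \cite{Levin}.

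As $\lambda\to+\infty$, we have $|a|=o(|b|)$, as in Step 1 of Lemma \ref{lem:eig}. So $\det\mathcal M$ is asymptotic to the determinant of the map $\hat s(0)\mapsto b$. Up to sign, this is the product over the pipes of $\hat s_-(1)$, for the solutions with $\hat s(0)=(0,1)$. These solutions stay in the cone $|\hat s_+|\le\hat s_-$, where $\hat s_-'\ge(\lambda\bar M_--C')\hat s_-$. Hence $|\det\mathcal M(\lambda)|\ge ce^{\lambda T^-}$. Since $S$ is invertible, the same argument gives $|\det\mathcal M(-\lambda)|\ge ce^{\lambda T^+}$.

Thus $|H(\lambda)H(-\lambda)|\le C'e^{-(T^++T^--T')|\lambda|}$ for real $\lambda$. A function of exponential type that decays exponentially along the whole real axis is zero \cite{Levin}. So $w=0$, a contradiction.

\textbf{Proof of (ii).} Let pipe $0$ lead from the pressure node $o$ to a junction $\nu_1$. Let pipes $1$ and $2$ lead from $\nu_1$ to a junction $\nu_2$. Take $(A_0,A_1,A_2)=(1,3,1)$, $(Q_0,Q_1,Q_2)=(4,3,1)$ and any decreasing nodal densities. Then (A) holds. Pipes $1$ and $2$ have the same profile $\bar v$, the same $\mu$ and the same gains $g_\pm$. Their travel times $\tau_\alpha$ are $L_it^\pm$, where $t^\pm=\int_0^1(1\pm\bar v)^{-1}dx$. Let $L_1/L_2=1-\eps k/\mu$.

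We first find $\sigma\in\R$ and complex numbers $\phi_\alpha,\chi_\alpha$ that vanish on pipe $0$, solve \eqref{adjnode}, and satisfy $|\phi_\alpha|=g_\alpha e^{\sigma\tau_\alpha}|\chi_{\alpha'}|$. At $\nu_1$ take $(\phi_1,\phi_2)=(1,-1)$ and $\chi=-\phi$. Parametrize $\sigma$ by $g_+g_-e^{\sigma L_2(t^++t^-)}=e^{2\varkappa}$. After division by a common factor, the conditions at $\nu_2$ are, up to errors $O(\eps)$,
\[
|\phi_1|=|\chi_1|^{-1}=e^{\varkappa-k},\quad|\phi_2|=|\chi_2|^{-1}=e^{\varkappa},\quad
\chi_1=\tfrac12(\phi_1+3\phi_2),\quad\chi_2=\tfrac12(\phi_1-\phi_2).
\]
Let $\theta$ be the angle between $\phi_1$ and $\phi_2$. For $\eps=0$ these conditions are equivalent to
\[
\sinh2(\varkappa-k)+3\sinh2\varkappa=0,\qquad
\cos\theta=\frac{e^{2(\varkappa-k)}+e^{2\varkappa}-4e^{-2\varkappa}}{2e^{2\varkappa-k}} .
\]
For small $k>0$ the first equation gives $\varkappa=k/4+O(k^3)$. The second then gives $\cos\theta=-1+8\varkappa^2+O(\varkappa^3)\in(-1,1)$. The Jacobian with respect to $(\varkappa,\theta)$ is triangular and invertible. So a solution persists for all small $\eps$ and all $k$ in a fixed interval. The corresponding lengths in $[1,2]^3$ have measure at least $c\eps$.

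The ratio $t^+/t^-$ is analytic in $\eps$ and not constant, so it is irrational except for countably many $\eps$. For all but countably many values of $L_1/L_2$, the four travel times are then rationally independent. By Kronecker's theorem there are $\lambda_n$ with real part $\sigma$ and $|\lambda_n|\to\infty$ such that $g_\alpha e^{\lambda_n\tau_\alpha}\to\phi_\alpha/\chi_{\alpha'}$.

Let $\Psi_n$ vanish on pipe $0$. On pipes $1$ and $2$ let it solve the differential equation in \eqref{ode} for $\zeta=\lambda_nL$, with the chosen traces at $\nu_1$. By the Riemann--Lebesgue lemma the off-diagonal terms have no effect in the limit, so the traces at $\nu_2$ converge to the chosen ones. Thus $y_n=0$, $S^T\phi_n-\chi_n\to0$, and $\|\Psi_n\|_{L^2}$ is bounded above and below. Steer the linear system from $0$ to the complex conjugate of $\Psi_n$. Integration by parts as in \eqref{dual} gives
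\[
e^{\lambda_nT}\int\Psi_n\cdot\bar M\,\overline{\Psi_n}\,dx=\int_0^Te^{\lambda_nt}(S^T\phi_n-\chi_n)\cdot a_n\,dt\longrightarrow0,
\]
which is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:6}

In the friction-dominated regime, under (A) and for most pipe lengths, one nodal control gives local exact controllability of the isothermal Euler equations on a connected network of any topology. The critical time is asymptotically twice the total length divided by the sound speed. The exponential turnpike property follows, with prescribed terminal states and a smallness condition that does not depend on the horizon.

The results are local, and they require a nonzero steady flow in every pipe. We have not computed $\eps_0$, and we do not claim that the control cost or the size of the neighborhood is uniform in $\eps$. It remains open whether the logarithm in Theorem \ref{thm:main} is needed.

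\begin{thebibliography}{99}
\bibitem{AE} S.~Avdonin and J.~Edward. Exact controllability for wave equation on general quantum graphs with non-smooth controls. arXiv:2301.10269.
\bibitem{AEL} S.~Avdonin, J.~Edward and G.~Leugering. Exact controllability for the wave equation on a graph with cycle and delta-prime vertex conditions. arXiv:2210.03790.
\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.} 30 (1992).
\bibitem{BC} G.~Bastin and J.-M.~Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{BGH} J.~Brouwer, I.~Gasser and M.~Herty. Gas pipeline models revisited: model hierarchies, nonisothermal models, and simulations of networks. \emph{Multiscale Model. Simul.} 9 (2011).
\bibitem{CFMS} Y.~Chitour, S.~Fueyo, G.~Mazanti and M.~Sigalotti. Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems. arXiv:2310.04088.
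\bibitem{CMS} Y.~Chitour, G.~Mazanti and M.~Sigalotti. Approximate and exact controllability of linear difference equations. \emph{J. \'Ec. polytech. Math.} 7 (2020).
\bibitem{CN} J.-M.~Coron and H.-M.~Nguyen. Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems. \emph{SIAM J. Math. Anal.} 47 (2015).
\bibitem{DZ} R.~D\'ager and E.~Zuazua. \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-structures}. Springer, 2006.
\bibitem{EGPZ} C.~Esteve-Yag\"ue, B.~Geshkovski, D.~Pighin and E.~Zuazua. Turnpike in Lipschitz-nonlinear optimal control. arXiv:2011.11091.
\bibitem{FL} P.~Freitas and J.~Lipovsk\'y. Eigenvalue asymptotics for the damped wave equation on metric graphs. arXiv:1307.6377.
\bibitem{Gl} I.~L.~Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.} 3 (1952).
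\bibitem{GuLi} Q.~Gu and T.~Li. Exact boundary controllability for quasilinear wave equations in a planar tree-like network of strings. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009).
\bibitem{GH} M.~Gugat and F.~Hante. On the turnpike phenomenon for optimal boundary control problems with hyperbolic systems. \emph{SIAM J. Control Optim.} 57 (2019).
\bibitem{GHSZ} M.~Gugat, M.~Herty, M.~Schuster and Y.~Zhou. Optimal nodal control and the exponential turnpike property for the flow in gas networks. arXiv:2609.26572.
\bibitem{IL} T.~Iguchi and D.~Lannes. Hyperbolic free boundary problems and applications to wave-structure interactions. \emph{Indiana Univ. Math. J.} 70 (2021).
\bibitem{Levin} B.~Ya.~Levin. \emph{Lectures on Entire Functions}. AMS, 1996.
\bibitem{Li} T.~Li. \emph{Controllability and Observability for Quasilinear Hyperbolic Systems}. AIMS and Higher Education Press, 2010.
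\bibitem{NRL} A.~F.~Neves, H.~de S.~Ribeiro and O.~Lopes. On the spectrum of evolution operators generated by hyperbolic systems. \emph{J. Funct. Anal.} 67 (1986).
\bibitem{Range} R.~M.~Range. \emph{Holomorphic Functions and Integral Representations in Several Complex Variables}. Springer, 1986.
\bibitem{TZ} E.~Tr\'elat and E.~Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.
\bibitem{Yang} H.~Yang. Exponential turnpike in optimal boundary control of multi-dimensional first-order hyperbolic systems. arXiv:2609.14601.
\bibitem{ZLL} K.~Zhuang, G.~Leugering and T.~Li. Exact boundary controllability of nodal profile for Saint-Venant system on a network with loops. \emph{J. Math. Pures Appl.} 129 (2019).
\end{thebibliography}

\end{document}
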